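# Hiding a Rumor Source with Limited Lookahead: The Optimal Exponent of One-Way Protocols on Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive diffusion hides the author of a message perfectly on a regular tree. On an irregular Galton–Watson tree, Fanti, Kairouz, Oh, Ramchandran and Viswanath showed that it misses perfect obfuscation by an exponential factor, and they proposed a variant that looks $g$ hops ahead. We determine how much of the loss can be recovered by any *one-way* protocol, in which messages and headers travel only away from the source. The adversary sees one snapshot, and the degrees are i.i.d., bounded, nonconstant and at least two. For every fixed lookahead $g$, we find the optimal exponent of the detection probability, allowing arbitrary delays, headers and infection shapes. When nodes know only their own degrees, adaptive diffusion already attains it. For general $g$, the optimal exponent falls short of the ideal value $\log\mu$ by $\Theta(\min\{m,\sqrt\mu\}^{-g})$, where $m$ and $\mu$ are the minimum and mean numbers of children. If nodes of degree two occur, the gap has an explicit positive limit. We also compute the exponent of the proposed preferential attachment variant and show that it is strictly suboptimal for all large $g$.

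## I. Introduction

Removing the author's name from a message does not make the author anonymous. If the message spreads symmetrically over a contact network, the set of users who have received it points back to its origin [4]. Adaptive diffusion [1], [2] counters this by growing the infected set around a moving *virtual source*. On a regular tree it achieves *perfect obfuscation*: a snapshot of $N$ infected nodes reveals the source with probability about $1/N$.

Irregular degrees change the picture. On a Galton–Watson tree with mean offspring $\mu$, adaptive diffusion infects about $\mu^{T/2}$ nodes by time $T$. Yet a typical snapshot reveals the source with probability about $e^{-\lambda_0T/2}$, for an explicit $\lambda_0<\log\mu$ [1, Theorem III.7], [3]. To reduce the gap, [1] introduces preferential attachment adaptive diffusion (PAAD), which moves the virtual source toward large $g$-hop neighborhoods. Its asymptotic analysis is left open there. We ask whether the gap is a flaw of these protocols or a limit on a whole class of distributed protocols.

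**Adversary.** The adversary knows the network and the protocol. At an even time $T$ it observes the set $V_T$ of infected nodes and guesses the source. We write $P_D(T)$ for its best probability of success, averaged over the tree and the protocol.

**Spreading models.** We study *one-way protocols with lookahead $g$*. A node that receives the message reads an attached header and inspects the degrees of the nodes within $g$ hops. It then chooses a delay and a new header for each of its other neighbors. Nothing is sent back toward the source. Flooding, random diffusion, adaptive diffusion and PAAD can all be implemented in this way on a tree. The class also contains protocols that have no virtual source and whose snapshots are far from being balls.

**Contributions.** Assume that the degree distribution is bounded, nonconstant and at least two.

1. For each fixed $g$, the smallest detection probability in this class is $e^{-\lambda_gT/2+o(T)}$. The exponent $\lambda_g$ is given by a finite-dimensional nonlinear eigenvalue problem. The lower bound comes from one estimator that works against every protocol in the class.
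2. For $g=0$, the optimal exponent is the one found in [1] for adaptive diffusion. No one-way protocol that uses only the nodes' own degrees can improve it.
3. We prove $\log\mu-\lambda_g=\Theta(\min\{m,\sqrt\mu\}^{-g})$, where $m+1$ is the minimum degree. So no fixed lookahead closes the gap. For $m=1$ we compute $\lim_g\lambda_g$.
4. We find the exponent of $P_D(T)$ under PAAD. It is strictly below $\lambda_g$ whenever $\lambda_g>\log m$, which holds for all large $g$.

The main difficulty is the lower bound. A protocol can launch competing branches, let those that meet low degrees stop, and so let the survivors determine the center of the snapshot. The route to the center then depends on parts of the tree far beyond any node's lookahead. We show that such competition cannot improve the exponent (Proposition V.2).

**Related work.** The closest works are [1], [3], from which we take the random tree model, the Tree Protocol and the idea of lookahead. They compare particular protocols with the counting bound, namely the reciprocal of the number of candidate nodes. Rácz and Richey [5] prove limits for adaptive diffusions on regular trees, under repeated observations or local spreading requirements. Anonymity against corrupted nodes is studied in [6], [7]. We know of no earlier lower bound for general one-way protocols on irregular trees.

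Rules for choosing a ray in a Galton–Watson tree, and the resulting loss of dimension, were studied by Lyons, Pemantle and Peres [8]. Sinatra et al. [9] approximate maximal-entropy walks from local information. Both concern typical paths of a walk, whereas detection is governed by the most likely paths.

Several of our tools are classical. The eigenvalue problem is a risk-sensitive Bellman equation in the sense of Howard and Matheson [10]. The moment bound on $P_D$ is in the style of Arimoto [11]. Our estimator tunes a parameter by Blackwell's approachability idea [12], implemented with Zinkevich's gradient method [13].

**Organization.** Section II defines the protocols. Section III states the results, and Section IV discusses their scope. Section V contains the proofs.

## II. One-way protocols

**The network.** Let $D$ have finite support in $\{2,3,\dots\}$, with at least two possible values. Put $\xi=D-1$, and let $m$, $M$ and $\mu$ be the minimum, maximum and mean of $\xi$. Write $p_1=\mathbb P(\xi=m)$ and $\Delta=M+1$. These assumptions hold throughout, and $T$ is always even.

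The tree $G$ is rooted at the source $v^*$. The source has $D$ children, and every other node independently has $\xi$ children. The depth of a node $x$ is denoted $|x|$.

The adversary does not see the root. An *estimator* assigns to $(G,V_T)$ a probability distribution on $V_T$, measurably and in a way that respects graph isomorphisms. The quantity $P_D(T)$ is the supremum of $\mathbb P(\hat v=v^*)$ over estimators.

**The protocols.** Fix $g\ge0$. The *view* $\tau_x$ is the subtree consisting of $x$ and the next $g+1$ generations below it. Thus a view with $g=0$ shows only the number of children of $x$.

In a *one-way protocol with lookahead $g$*, the source receives the message at time $0$. A node $x$ that receives the message assigns to each child a header and a delay in $\{1,2,\dots,\infty\}$. These are arbitrary measurable functions of the incoming header, the time, $\tau_x$ and an independent private seed. Headers have unlimited size, so $x$ may know everything its ancestors knew. This includes the rest of its own $g$-hop neighborhood. The protocol may depend on $D$ and $T$.

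**Spines and rules.** The Tree Protocol of [1] selects a ray $x_0=v^*,x_1,\dots$, called the *spine*. A node that lies $j\ge0$ steps off the spine at $x_k$ is infected at time $k+j$ if $j\le k$, and never otherwise. At time $T=2n$ the infected set is the ball of radius $n$ around $x_n$.

Let $\mathcal T_g$ be the finite set of possible views of non-source nodes, up to isomorphism. A *rule* $p$ extends the spine from $x\neq v^*$ to its child $y$ with a probability $p(x,y)>0$ that is an isomorphism-invariant function of $(\tau_x,y)$. The source may choose $x_1$ by any invariant function of its own view.

The uniform rule is adaptive diffusion with an always-moving virtual source. For $g\ge1$, PAAD is the rule that weights $y$ by its number of descendants at distance $g$. Our results also hold if it counts descendants at distances $1$ through $g$.

**The optimal rules.** For a positive random variable $Y$ and $s>0$, write $\|Y\|_{-s}=(\mathbb EY^{-s})^{-1/s}$. For a positive function $U$ on $\mathcal T_g$, define

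$$
(\mathcal B_sU)(\tau_x)=\sum_{y\text{ child of }x}\mathbb E\big[U(\tau_y)^{-s}\mid\tau_x\big]^{-1/s}.
$$

**Lemma II.1.** *For each $s>0$ there are $U_s>0$ and a unique number $\kappa_g(s)$ with $\mathcal B_sU_s=\kappa_g(s)U_s$. The ratio $\max U_s/\min U_s$ is bounded for $s$ in compact subsets of $(0,\infty)$. If $U>0$ and $\mathcal B_sU\le\beta U$, then $\kappa_g(s)\le\beta$. The same holds with both inequalities reversed.*

(Proof in Section V-A.)

Define the rule $p_s$ and the exponent $\lambda_g$ by

$$
p_s(x,y)=\frac{\mathbb E[U_s(\tau_y)^{-s}\mid\tau_x]^{-1/s}}{\kappa_g(s)\,U_s(\tau_x)},
\qquad
\lambda_g=\sup_{s>0}\frac{s}{1+s}\log\kappa_g(s).
\tag{1}
$$

The negative moment penalizes a branch for the risk that it turns out thin just beyond the horizon.

## III. Detection from a snapshot

### A. Main result

**Theorem III.1.** *Fix $g\ge0$.*

*(a) For each $s>0$ there is a constant $C$ such that the rule $p_s$ satisfies, at every even time $T$,*

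$$
P_D(T)\le C\,\kappa_g(s)^{-\frac{s}{1+s}\cdot\frac T2}.
$$

*(b) For each $\varepsilon>0$ and all sufficiently large even $T$, there is an estimator such that every one-way protocol with lookahead $g$ satisfies*

$$
\mathbb P(\hat v=v^*)\ge e^{-(\lambda_g+\varepsilon)T/2}.
$$

*Consequently, the infimum of $P_D(T)$ over these protocols is $e^{-\lambda_gT/2+o(T)}$.*

(Proof in Sections V-B and V-C.)

The estimator in (b) does not need to know the protocol. It reads only the snapshot and the degrees within $g$ hops of it.

For a distribution $\zeta$ on the support of $\xi$, put $F(\zeta)=\sum_k\zeta_k\log k$. Let $\mathrm{KL}(\zeta)$ be its Kullback–Leibler divergence from the law of $\xi$.

**Corollary III.2.** *Adaptive diffusion with an always-moving virtual source has the optimal exponent among one-way protocols with lookahead $0$. This exponent is*

$$
\lambda_0=\sup_{s>0}\frac{-\log\mathbb E\,\xi^{-s}}{1+s}
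=\min\{F(\zeta):\mathrm{KL}(\zeta)\le F(\zeta)\}.
$$

(Proof in Section V-D.)

The last expression is the convex program of [1, Theorem III.7], with its constraint expanded. That program therefore describes a limit of the whole class. In particular, no tuning of the probabilities of keeping or passing the virtual source can improve the exponent.

### B. The value of lookahead

**Theorem III.3.** *There are constants $c,C>0$, depending only on $D$, such that for all $g\ge0$,*

$$
c\,\min\{m,\sqrt\mu\}^{-g}\le\log\mu-\lambda_g\le C\,\min\{m,\sqrt\mu\}^{-g}.
$$

*The sequence $\lambda_g$ is nondecreasing. If $m=1$, then*

$$
\lim_{g\to\infty}\lambda_g=\left(\frac1{\log\mu}+\frac1{\log(1/p_1)}\right)^{-1}.
$$

(Proof in Section V-E.)

The two rates have different causes. A typical view has about $\mu^g$ frontier nodes, so its next growth factor has an uncertainty of order $\mu^{-g/2}$. The thinnest view has only about $m^g$ frontier nodes, and it stays thin for another step with probability $p_1^{m^g}$.

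As an example, take degrees $2$ and $5$ with equal probability, as in the PAAD simulations of [1]. In bits, the ideal exponent is $\log_2\mu\approx1.32$, and $\lambda_0\approx0.34$. No one-way protocol with fixed lookahead can exceed $0.57$.

### C. Preferential attachment

For a rule $p$, define a nonnegative matrix on $\mathcal T_g$ by

$$
(\mathcal A_{p,s}\Psi)(\tau_x)=\sum_yp(x,y)^{1+s}\,\mathbb E[\Psi(\tau_y)\mid\tau_x].
$$

It is irreducible, because any view can occur $g+1$ generations below any other. Let $\rho_p(s)$ be its Perron eigenvalue.

**Theorem III.4.** *(a) Under any rule $p$, and in particular under PAAD, $P_D(T)=e^{-\lambda(p)T/2+o(T)}$, where*

$$
\lambda(p)=\sup_{s>0}\frac{-\log\rho_p(s)}{1+s}.
$$

*(b) If $g\ge1$ and $\lambda_g>\log m$, then $g$-hop PAAD has $\lambda(p)<\lambda_g$.*

(Proof in Section V-F.)

The condition in (b) holds for all large $g$, by Theorem III.3. If $p_1m<1$, it holds for every $g$, by Corollary III.2.

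## IV. Scope and future directions

The one-way assumption cannot simply be dropped. Suppose replies can travel instantly within the infected set. After $g$ moves, the virtual source can collect its view from the infected nodes and start using $p_s$. For $m\ge2$, this approaches the exponent $\log\mu$ although each node initially knows only its own degree. We do not determine the optimal exponent with replies when $m=1$.

Our results concern the overall probability $P_D(T)$, with $g$ fixed as $T\to\infty$. We do not prove concentration of the conditional detection probability given the snapshot. Lookahead that grows with $T$, unbounded degrees and trees with leaves are also left open.

## V. Proofs

Let $\mathcal F_x$ be generated by the views and seeds of $x$ and its ancestors. Statements about a node are understood on the event that it exists. No ancestor sees deeper into the subtree of $x$ than $x$ does. Hence, given $\mathcal F_x$, the subtrees of the children of $x$, together with their seeds, are independent. Also, the view of a child has the same law given $\mathcal F_x$ as given $\tau_x$.

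We use the following form of the reversibility of augmented Galton–Watson trees [8].

**Lemma V.1.** *For every nonnegative, measurable, isomorphism-invariant function $f$,*

$$
\mathbb E\sum_zf(G,v^*,z)\le\Delta\,\mathbb E\sum_zf(G,z,v^*).
$$

*Proof.* Fix $k\ge1$, and give each node $z$ at depth $k$ the weight $1/\deg(v^*)$. The expected weight of paths with degrees $d_0,\dots,d_k$ is $\prod_{i=0}^k\mathbb P(D=d_i)\prod_{i=1}^{k-1}(d_i-1)$. The trees hanging off the path are independent Galton–Watson trees. This description is unchanged by reversing the path. So the two sums have equal expectations after division by $\deg(v^*)\in[1,\Delta]$. ∎

### A. Proof of Lemma II.1

The map $\mathcal B_s$ is monotone and homogeneous of degree one. Such a self-map of the positive cone has a positive eigenvector whenever the ratio of the largest to the smallest coordinate is bounded along some orbit [14, Theorem 3].

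Let $\varpi$ be the smallest positive transition probability from the view of a node to the view of a given child. In every possible realization of the tree,

$$
(\mathcal B_sU)(\tau_x)\le\varpi^{-1/s}\sum_yU(\tau_y).
$$

Given any view, attach to each of its leaves a copy of a view that minimizes $U$. Applying the inequality $g+1$ times in this tree gives the upper bound in

$$
\min U\le\mathcal B_s^{g+1}U\le(M\varpi^{-1/s})^{g+1}\min U.
$$

The lower bound holds because every node has a child. This bounds the ratio along every orbit, and also for every eigenvector. The comparison statements and the uniqueness of $\kappa_g(s)$ follow by placing $U$ between two multiples of $U_s$ and iterating. ∎

### B. Proof of Theorem III.1(a)

Let $T=2n$, and consider any isomorphism-invariant way of choosing the spine. Let $Q(v,z)$ be the probability, given $G$, that the spine started at $v$ has $x_n=z$. The snapshot is determined by $x_n$, so an estimator gives probabilities $\pi(v\mid z)$ that sum to one over $v$. By Lemma V.1, its success probability is

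$$
\mathbb E\sum_zQ(v^*,z)\pi(v^*\mid z)
\le\Delta\,\mathbb E\sum_vQ(v,v^*)\pi(v\mid v^*)
\le\Delta\,\mathbb E\max_vQ(v,v^*).
$$

Bound the maximum by the $\ell^{1+s}$ norm. Jensen's inequality and a second use of Lemma V.1 give

$$
P_D(T)\le\Delta^2\Big(\mathbb E\sum_zQ(v^*,z)^{1+s}\Big)^{1/(1+s)}.
\tag{2}
$$

Suppose the spine follows a rule $p$, and let $\Psi$ be a Perron vector of $\mathcal A_{p,s}$. After the first step, each step multiplies $\mathbb E\sum_zQ(v^*,z)^{1+s}\Psi(\tau_z)$ by $\rho_p(s)$. Therefore

$$
P_D(T)\le C\rho_p(s)^{n/(1+s)}.
\tag{3}
$$

Now put $\Psi_s=U_s^{-s}$ and $\rho_s=\kappa_g(s)^{-s}$, and define

$$
f_s(x,y)=\frac{p_s(x,y)^s\,\Psi_s(\tau_y)}{\rho_s\,\Psi_s(\tau_x)}.
\tag{4}
$$

By (1),

$$
\mathbb E[f_s(x,y)\mid\mathcal F_x]=1\quad\text{for every child }y.
\tag{5}
$$

Averaging over children gives

$$
\sum_yp_s(x,y)\,\mathbb E[f_s(x,y)\mid\mathcal F_x]=1.
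\tag{6}
$$

Equation (6) says that $\mathcal A_{p_s,s}\Psi_s=\rho_s\Psi_s$. Part (a) now follows from (3). ∎

### C. Proof of Theorem III.1(b)

The *center* of $V_T$ is the midpoint of a longest path in it, and may be the midpoint of an edge. Let $\gamma$ be its distance from the source. Let $u$ be a deepest infected node, with depth $R\le T$. In a finite tree, a node farthest from the root is an endpoint of a longest path, and its path to the root contains the center. Since $\operatorname{diam}V_T\ge R$,

$$
\gamma=R-\tfrac12\operatorname{diam}V_T\le R/2\le T/2.
\tag{7}
$$

The next proposition lets us treat the path to the center as if it had been chosen one step at a time.

**Proposition V.2.** *Fix $q\in(0,1)$ and $h_0>0$. Suppose each node $x$ carries $\mathcal F_x$-measurable numbers $\omega_x\in[0,1]$ and $h(x)\in[h_0,\frac12]$ such that*

$$
\mathbb E[\omega_yh(y)\mid\mathcal F_x]\ge q\,h(x)\quad\text{for every child }y\text{ of }x.
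\tag{8}
$$

*Given the tree and the seeds, declare each node $y\neq v^*$ open with probability $\omega_y$, independently. Put $r=\lceil10\log T/\log(1/q)\rceil$, and let $T$ be sufficiently large in terms of $q$, $h_0$ and $\Delta$.*

*Then, under any one-way protocol with lookahead $g$, the following has probability at least $\frac12h_0q^{T/2}$: every node on the path from the source to the center whose depth lies in $[1,\gamma-r/2]$ is open.*

We first deduce the theorem and then prove the proposition. Write $\lambda=\lambda_g$.

**Step 1: a score for short paths.** Fix $\epsilon\in(0,\frac12)$. We use only parameters $s=\theta/(1-\theta)$ with $\theta\in[\epsilon,1-\epsilon]$. By Lemma II.1, there is a constant $C_0$ that bounds $|\log f_s|$, $|\log p_s|$ and $\log(\max\Psi_s/\min\Psi_s)$ for all these $s$.

Take a large integer $\ell$ and put $L=\ell^3+2g+2$. A *block* is a path $x_0,\dots,x_L$ in $G$, with views taken as if $x_0$ were the source. Divide the steps from $x_{g+1}$ to $x_{L-g-1}$ into $\ell^2$ segments of $\ell$ steps. Segment $i$ has a parameter $\theta_i$, with $s_i=\theta_i/(1-\theta_i)$. Summing over its steps $(x,y)$, define

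$$
\mathsf D_i=\sum\log f_{s_i}(x,y),\qquad
\mathsf H_i=\sum\log\frac1{p_{s_i}(x,y)}.
$$

Start with $\theta_1=\frac12$. Let $\theta_{i+1}$ be the point of $[\epsilon,1-\epsilon]$ nearest to $\theta_i+\sigma(\mathsf H_i-\mathsf D_i)$, where $\sigma=1/(2C_0\ell^2)$.

By (4), the sum $\mathsf D_i+s_i\mathsf H_i$ telescopes and is at most $-\ell\log\rho_{s_i}+C_0$. Since $-\log\rho_s\le(1+s)\lambda$,

$$
(1-\theta_i)\mathsf D_i+\theta_i\mathsf H_i\le\lambda\ell+C_0.
\tag{9}
$$

For any $\theta\in[\epsilon,1-\epsilon]$, the update satisfies

$$
(\theta_{i+1}-\theta)^2\le(\theta_i-\theta)^2-2\sigma(\theta-\theta_i)(\mathsf H_i-\mathsf D_i)+\sigma^2(2C_0\ell)^2.
$$

Summing gives $\sum_i(\theta-\theta_i)(\mathsf H_i-\mathsf D_i)\le2C_0\ell^2$. Put $\mathsf D=\sum_i\mathsf D_i$ and $\mathsf H=\sum_i\mathsf H_i\ge0$. Together with (9), this shows that every block satisfies

$$
(1-\theta)\mathsf D+\theta\mathsf H\le\lambda\ell^3+3C_0\ell^2
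\quad\text{for all }\theta\in[\epsilon,1-\epsilon].
$$

Set $X=e^{\mathsf D}$ and $\Lambda=(\lambda\ell^3+3C_0\ell^2+1)/(1-\epsilon)$. Taking $\theta=\epsilon$ shows that $X\le e^\Lambda$. Taking $\theta=1-\epsilon$ shows that $\mathsf H\le\Lambda$ whenever $X\ge\frac12$.

Define a convex function $\phi$ and the *score* of the block by

$$
\phi(t)=\max\{e^{-\Lambda}(t-\tfrac12),\ \Delta^{-L}\},\qquad
\omega(x_0,x_L)=\phi(X).
$$

Then

$$
0<\omega\le1,\qquad\omega\le Xe^{-\mathsf H}+\Delta^{-L}.
\tag{10}
$$

The score depends only on degrees at distances $1,\dots,L-1$ from $x_L$, within the branch at $x_L$ that contains $x_0$. This is why we omitted $g+1$ steps at each end.

**Step 2: the total score of all candidates is small.** The quantity $Xe^{-\mathsf H}$ is a product of factors $p_sf_s$, with each $s$ determined by earlier views. By (6), summing over one scored step and taking expectations contributes a factor of one. Each unscored step contributes at most $\Delta$. By (10) and Lemma V.1,

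$$
\mathbb E\sum_{|v|=L}\omega(v,v^*)\le\Delta(\Delta^{2g+2}+1)\le K:=\Delta^{2g+4}.
\tag{11}
$$

Note that $K$ does not depend on $\ell$.

For nodes $v,z$ at distance $kL$, let $W(v,z)$ be the product of the $k$ block scores along the path from $v$ to $z$. Let $Y_k(z)$ be the sum of $W(v,z)$ over all such $v$. Then $Y_0=1$ and

$$
Y_{k+1}(v^*)=\sum_{|x|=kL}W(x,v^*)\,\Sigma_x,
$$

where $\Sigma_x$ is the sum of $\omega(v,x)$ over the descendants $v$ that lie $L$ generations below $x$.

Condition on the degrees at depths less than $kL$. The weights $W(x,v^*)\le1$ are then fixed. The variables $\Sigma_x$ are independent and lie in $[0,\Delta^L]$. Their means are at most $K$ by (11), since a non-source node has stochastically fewer children than the source. Using $e^a\le1+2a$ on $[0,1]$, we obtain

$$
\mathbb Ee^{tY_{k+1}(v^*)}\le\mathbb Ee^{2KtY_k(v^*)}\qquad(0\le t\le\Delta^{-L}).
$$

Iterating gives $\mathbb Ee^{tY_k(v^*)}\le e$ for $t=\Delta^{-L}(2K)^{-k}$.

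Put $B_T=T^2\Delta^L(2K)^{T/(2L)}$. Call $z$ *crowded* if $Y_k(z)>B_T$ for some $k\le T/(2L)$. By Markov's inequality, the source is crowded with probability at most $Te^{1-T^2}$. By Lemma V.1,

$$
\mathbb P(\text{some node of depth at most }T\text{ is crowded})\le\Delta^{T+2}Te^{1-T^2}.
\tag{12}
$$

**Step 3: the true source has a large expected score.** Cut each ray from $v^*$ into consecutive blocks. If a block ends at $y$, let $\omega_y$ be its score. Otherwise put $\omega_y=1$.

For $|x|=kL+j$ with $0\le j<L$, let $X_x$ be the product of the factors $f_s$ collected between depth $kL$ and $x$. An empty product equals one. By (5), these products form a martingale along any fixed continuation of the block. In particular, $X_x\le e^\Lambda$. Define

$$
q=\phi(1)^{1/L}\in[1/\Delta,1),\qquad h(x)=\tfrac12q^j\phi(X_x).
$$

Then $h(x)\in[h_0,\frac12]$ with $h_0=\frac12\Delta^{-2L}$.

We check (8). If $j<L-1$, it follows from Jensen's inequality. If $j=L-1$, then $\omega_y=\phi(X_x)$ and $h(y)=\frac12q^L$, so it holds with equality.

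Let $\mathcal C$ be the set of infected nodes within distance $r/2+L$ of the center. Its size is at most $\Gamma_T=\Delta^{r/2+L+2}=T^{O(1)}$. Let $\mathcal C'$ consist of the nodes of $\mathcal C$ whose depths are multiples of $L$ and at most $T/2$.

On the event in Proposition V.2, equation (7) shows that some $z\in\mathcal C'$ is joined to the source by an open path. Given the tree and the seeds, the path to $z$ is open with probability $W(v^*,z)$. A union bound gives

$$
\mathbb E\sum_{z\in\mathcal C'}W(v^*,z)\ge\tfrac12h_0q^{T/2}.
\tag{13}
$$

**Step 4: the estimator.** Choose $z$ uniformly from $\mathcal C$, and choose $k$ uniformly from $\{0,\dots,\lfloor T/(2L)\rfloor\}$. Output an infected node $v$ at distance $kL$ from $z$, with probability proportional to $W(v,z)$. If there is no such node, output $z$.

The sum in (13) never exceeds $\Gamma_T$. Hence (12) and (13) give

$$
\mathbb P(\hat v=v^*)\ge\frac{\frac12h_0q^{T/2}-\Gamma_T\Delta^{T+2}Te^{1-T^2}}{T\,\Gamma_T\,B_T}.
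$$

This bound does not depend on the protocol. Its exponent, per unit of $T/2$, is

$$
\log\frac1q+\frac{\log(2K)}L\le\frac{\Lambda+\log(4K)}L.
$$

As $\ell\to\infty$, the right side tends to $\lambda/(1-\epsilon)$. Choosing $\epsilon$ small and then $\ell$ large proves part (b). ∎

#### 1) Proof of Proposition V.2

An *interval* will mean a set of more than $r$ consecutive integers that has a largest element. It may be infinite downward. Define an operation on intervals by

$$
I\vee J=
\begin{cases}
\text{the higher of }I\text{ and }J,&I\cap J=\emptyset,\\
(-\infty,\max(I\cup J)],&I\cap J\ne\emptyset.
\end{cases}
$$

Call a random interval $I$ *$\eta$-spread* if

$$
\mathbb P(I\not\subseteq A)\ge\eta q^k
\quad\text{for all integers }0\le k\le T\text{ and all }A\subset\mathbb Z\text{ with }|A|\le r+2k.
$$

Put $\delta=1/(2\Delta T)$ and $t_0=\delta/(r+2T)$. Since $q^{r/2}\le T^{-5}$, for large $T$ we have

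$$
q^{r/2-1}\le h_0t_0^2/8.
\tag{14}
$$

**Lemma V.3.** *Assume (14), and let $\eta\in[h_0/2,1/2]$. If $I$ and $J$ are independent and $\eta$-spread, then $I\vee J$ is $(1-\delta)\eta$-spread.*

(Proof in Section V-C2.)

We attach an interval $I_x$ to each infected node, starting with the deepest ones. For a child $y$ of $x$, put

$$
J_y=
\begin{cases}
(-\infty,|x|],&y\notin V_T,\\
[\inf I_y-2,\ \max I_y],&y\in V_T\text{ and }y\text{ is open},\\
[\max I_y-r,\ \max I_y],&y\in V_T\text{ and }y\text{ is not open}.
\end{cases}
$$

Let $I_x$ be the result of combining the intervals $J_y$ with $\vee$, from left to right. By induction, $\max I_x$ is the greatest depth of an infected node in the subtree of $x$. Informally, $I_x$ records the depths that a competing branch at $x$ could reach while leaving the center near an open path from the source.

**The interval at the source is spread.** We claim that, given $\mathcal F_x$, the interval $I_x$ of an infected node is $(1-\delta)^{\Delta(T-|x|)}h(x)$-spread. For $|x|=T$ this is clear, because $I_x$ is infinite.

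Let $|x|<T$, and put $a=(1-\delta)^{\Delta(T-|x|-1)}$. We first show that each $J_y$ is $ah(x)$-spread given $\mathcal F_x$. Whether $y$ is infected is determined by $\mathcal F_x$. If it is not infected, or if $k=0$, then $J_y\not\subseteq A$ holds surely.

Otherwise, let $A'$ be $A$ with its two smallest elements removed. Then $|A'|\le r+2(k-1)$. If $y$ is open and $J_y\subseteq A$, then $I_y\subseteq A'$. Given $\mathcal F_y$, whether $y$ is open is independent of $I_y$. The induction hypothesis and (8) give

$$
\mathbb P(J_y\not\subseteq A\mid\mathcal F_x)
\ge aq^{k-1}\,\mathbb E[\omega_yh(y)\mid\mathcal F_x]
\ge ah(x)q^k.
$$

Because the protocol is one-way, the intervals $J_y$ are independent given $\mathcal F_x$. At most $\Delta-1$ applications of Lemma V.3 now prove the claim. The parameters stay in the allowed range, since $(1-\delta)^{\Delta T}\ge\frac12$.

Taking $x=v^*$ and $k=T/2$, we conclude that

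$$
\mathbb P\big(I_{v^*}\not\subseteq\{1,\dots,T\}\big)\ge\tfrac12h_0q^{T/2}.
\tag{15}
$$

**The event in (15) forces an open path.** Let $x_0,\dots,x_R=u$ be the path from the source to a deepest infected node. Suppose the event in the proposition fails. Let $x_{i+1}$ be the first node after the source on this path that is not open. Then $\gamma>i+r/2$.

Take $j\le i$ and a child $y\neq x_{j+1}$ of $x_j$, and put $R'=\max J_y$. Some infected node is at distance $(R-j)+(R'-j)$ from $u$. (If $y$ is not infected, this node is $x_j$.) By (7),

$$
R'\le R-2(\gamma-j)<R-r-2(i-j).
\tag{16}
$$

We have $J_{x_{i+1}}=[R-r,R]$. On the way back to the source, each open node extends this interval downward by two. By (16), every competing interval lies strictly below it. Hence

$$
I_{x_j}=[R-r-2(i-j),\,R]\qquad(j=i,\dots,0).
$$

For $j=0$, the lower endpoint exceeds $R-2\gamma\ge0$. So $I_{v^*}\subseteq\{1,\dots,T\}$. The event in (15) therefore implies the event in the proposition. ∎

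#### 2) Proof of Lemma V.3

Fix $k$ and $A$. Write

$$
a=\mathbb P(I\not\subseteq A),\qquad b=\mathbb P(J\not\subseteq A),\qquad w=\mathbb P(I\vee J\not\subseteq A).
$$

The interval $I\vee J$ is not contained in $A$ if neither $I$ nor $J$ is, or if $I$ and $J$ meet. By independence,

$$
w\ge ab,\qquad w\ge\mathbb P(n\in I)\,\mathbb P(n\in J)\quad\text{for all }n\in\mathbb Z.
\tag{17}
$$

**Case 1: $2k\le r$.** Here $|A|\le2r$, so any two intervals inside $A$ meet. Thus

$$
w\ge ab+(1-a)(1-b)\ge\min\{a,b,\tfrac12\}\ge\eta q^k.
$$

**Case 2: $\max\{a,b\}\ge1-\delta$.** Then $w\ge ab\ge(1-\delta)\eta q^k$.

**Case 3: $2k>r$ and $a,b<1-\delta$.** If $w\ge t_0^2$, then $w\ge q^k$ by (14). Otherwise $t_0^2ab\le w<t_0^2$. We can then choose $t\in[t_0a,t_0]$ and $t'\in[t_0b,t_0]$ with $tt'=w$. Set

$$
A_1=\{n\in A:\mathbb P(n\in I)>t\},\qquad
A_2=\{n\in A:\mathbb P(n\in J)>t'\}.
$$

These sets are disjoint by (17). A union bound gives $\mathbb P(I\not\subseteq A_1)\le a+|A|t$. The right side is at most $a+\delta<1$, so $|A_1|>r$. It is also at most $2t/t_0$. Likewise, $|A_2|>r$ and $\mathbb P(J\not\subseteq A_2)\le2t'/t_0$.

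Put $k_i=\lceil(|A_i|-r)/2\rceil\le k$. Disjointness gives $k_1+k_2\le k-r/2+1$. Since both intervals are $\eta$-spread,

$$
\frac{4w}{t_0^2}\ge\mathbb P(I\not\subseteq A_1)\,\mathbb P(J\not\subseteq A_2)\ge\eta^2q^{k-r/2+1}.
$$

By (14) and $\eta\ge h_0/2$, this yields $w\ge\eta q^k$. ∎

### D. Proof of Corollary III.2

For $g=0$, the view of a child is independent of the view of its parent. So $p_s$ is the uniform rule for every $s$, and $\kappa_0(s)=\|\xi\|_{-s}$. Theorem III.1 gives the optimality and the first formula.

The Gibbs variational formula states that $-\log\mathbb E\xi^{-s}=\min_\zeta\{\mathrm{KL}(\zeta)+sF(\zeta)\}$. Substituting $\theta=s/(1+s)$ and applying the minimax theorem gives

$$
\lambda_0=\min_\zeta\max\{\mathrm{KL}(\zeta),F(\zeta)\}.
$$

If $\mathrm{KL}(\zeta)>F(\zeta)$, move $\zeta$ along a segment toward the law of $\xi$ until the two are equal. By convexity, $\mathrm{KL}$ does not increase along the way. So the minimum is attained where $\mathrm{KL}\le F$. ∎

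### E. Proof of Theorem III.3

Let $Z_j(\tau)$ be the size of generation $j$ of $\tau$. Apply Lemma II.1 with $U=1$, and then with $U=Z_{g+1}$ and Jensen's inequality. This gives $m\le\kappa_g(s)\le\mu$. By monotonicity of power means, $\kappa_g$ is nonincreasing in $s$. Hence, for every $s_0>0$,

$$
\lambda_g\le\max\Big\{\frac{s_0}{1+s_0}\log\mu,\ \log\kappa_g(s_0)\Big\}.
\tag{18}
$$

**Thin views.** If $\tau_x$ is the complete $m$-ary tree, each child has the same view with probability $p_1^{m^g}$. The eigenvalue equation at this view gives

$$
\kappa_g(s)\le m\,p_1^{-m^g/s}.
\tag{19}
$$

Take $s_0=2m^g\log(1/p_1)/\log(\mu/m)$. Then $\kappa_g(s_0)\le\sqrt{m\mu}$, and (18) gives

$$
\log\mu-\lambda_g\ge c\,m^{-g}\qquad\text{for all }g\ge0.
\tag{20}
$$

Since $\lambda_g\ge0$, this proves the first assertion when $m=1$.

**Fluctuations.** For $m\ge2$ we need the following estimate.

**Lemma V.4.** *There are constants $0<b_1\le b_2$ and $c_0\in(0,1]$, depending only on $D$, with the following property. If $S_z$ is a sum of $z$ independent copies of $\xi$, $0\le a\le z/2$ and $1\le s\le c_0z$, then*

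$$
\mu z-a-b_2s\le\|S_z-a\|_{-s}\le\mu z-a-b_1s.
$$

*Proof.* Put $\nu=\mu z-a\in[z/2,Mz]$ and $Y=(S_z-\mu z)/\nu$. Then $S_z-a=\nu(1+Y)$, and $1+Y\ge1/(2M)$.

Since $\xi$ is nonconstant, $\log\mathbb Ee^{-t(\xi-\mu)}\ge c_1t^2$ on $[0,2]$ for some $c_1>0$. The inequality $(1+Y)^{-s}\ge e^{-sY}$ then gives $\|S_z-a\|_{-s}\le\nu e^{-c_1zs/\nu^2}$. Here $zs/\nu^2\le4$ and $z/\nu\ge1/M$, so the upper bound follows.

For the lower bound, use $\log(1+Y)\ge Y-C_1Y^2$, with $C_1$ depending only on $M$. Hoeffding's lemma gives $\mathbb Ee^{tY}\le e^{t^2M^2/(2z)}$ for all real $t$. Averaging this over a Gaussian parameter gives $\mathbb Ee^{tY^2}\le(1-2tM^2/z)^{-1/2}$ for $0\le t<z/(2M^2)$. If $c_0$ is small, the Cauchy–Schwarz inequality yields

$$
\mathbb E(1+Y)^{-s}\le\big(\mathbb Ee^{-2sY}\ \mathbb Ee^{2C_1sY^2}\big)^{1/2}\le e^{C_2s^2/z}.
$$

Therefore $\|S_z-a\|_{-s}\ge\nu e^{-C_2s/z}\ge\nu-C_2Ms$. ∎

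Put $\mu_1=(m+\mu)/2$. Choose $c_2\in(0,c_0]$ with $c_2b_2\sum_{j\ge1}(m/\mu_1)^j\le\frac12$, and set

$$
s=c_2\min\{m,\sqrt\mu\}^g.
$$

Let $g$ be large enough that $s\ge1$. For $b\in\{b_1,b_2\}$ and $\beta\in[\mu_1,\mu]$, consider the test function

$$
U=Z_{g+1}-bs\sum_{j=1}^g\beta^{-j}Z_j.
$$

Since $Z_j\le m^{j-g}Z_g$, the subtracted term is at most $Z_g/2$. In particular, $U>0$.

For a child $y$ of $x$, the view $\tau_x$ determines $Z_1(\tau_y),\dots,Z_g(\tau_y)$. So Lemma V.4 applies to $U(\tau_y)$ with $z=Z_g(\tau_y)\ge m^g$. Summing over the children, $\mathcal B_sU$ is bounded above (for $b=b_1$) or below (for $b=b_2$) by

$$
\mu Z_{g+1}-bs\sum_{j=0}^g\beta^{-j}Z_{j+1}
=\beta U+(\mu-\beta-bs\beta^{-g})Z_{g+1}.
$$

For $b=b_1$, take $\beta=\mu-b_1s\mu^{-g}$. For $b=b_2$, take $\beta=\mu-2b_2s\mu^{-g}$. Since $s\mu^{-g}\le\mu^{-g/2}$, both choices satisfy $\beta\ge\mu_1$ and $\beta^g\ge\mu^g/2$ for large $g$. The last coefficient is then nonpositive in the first case and nonnegative in the second. By Lemma II.1,

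$$
\mu-2b_2s\mu^{-g}\le\kappa_g(s)\le\mu-b_1s\mu^{-g}.
\tag{21}
$$

The left inequality gives

$$
\log\mu-\lambda_g=O(1/s+s\mu^{-g})=O\big(\min\{m,\sqrt\mu\}^{-g}\big).
$$

If $m\le\sqrt\mu$, the matching lower bound is (20). If $m>\sqrt\mu$, it follows from the right inequality in (21) and from (18) with $s_0=s$. The finitely many remaining values of $g$ are absorbed into the constants, using (20).

**The limit for $m=1$.** A larger lookahead allows more protocols, so $\lambda_g$ is nondecreasing by Theorem III.1. Put $A=\log\mu$ and $B=\log(1/p_1)$. By (19) and $\kappa_g\le\mu$,

$$
\lambda_g\le\sup_{s>0}\frac{\min\{sA,B\}}{1+s}=\frac{AB}{A+B}.
$$

For the other direction, choose $x_1$ uniformly. Each spine node at a depth of the form $1+k(g+1)$ picks a uniform leaf of its view and writes the route to it in the header. The views at these successive nodes are independent. So (2) and Theorem III.1(b) give

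$$
\lambda_g\ge\frac{-\log\mathbb EZ_{g+1}^{-s}}{(1+s)(g+1)},
$$

where $(Z_n)$ is the Galton–Watson process with offspring $\xi$.

For bounded $\xi\ge1$ with $0<\mathbb P(\xi=1)\,\mu^s<1$, the sequence $\mu^{ns}\,\mathbb EZ_n^{-s}$ has a finite positive limit ([15]; see also [16, Theorem 2.1]). Hence $\lim_g\lambda_g\ge sA/(1+s)$ for every $s<B/A$. Letting $s\uparrow B/A$ completes the proof. ∎

### F. Proof of Theorem III.4

**Part (a).** The upper bound on $P_D$ is (3). For the lower bound, repeat Section V-C with $p_s=p$, $\rho_s=\rho_p(s)$ and $\lambda=\lambda(p)$. Take $\Psi_s$ to be the normalized Perron vector of $\mathcal A_{p,s}$, which is continuous in $s$. Equation (6) still holds, and Steps 1 and 2 do not use (5). They are therefore unchanged.

Step 3 is replaced by a direct argument. By (6), the products of the factors $f_s$ form a martingale along each block of the random spine. By Jensen's inequality, each block score has conditional mean at least $\phi(1)=q^L$, given the earlier blocks. With $k=\lfloor T/(2L)\rfloor$, we get

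$$
\mathbb E\,W(v^*,x_{kL})\ge q^{T/2}.
$$

The node $x_{kL}$ is within distance $L$ of the center $x_{T/2}$. Thus (13) holds, and Step 4 applies.

**Part (b).** Return to the original $p_s$, $\Psi_s$ and $\rho_s$. For any rule $p$, equation (5) and Jensen's inequality give

$$
(\mathcal A_{p,s}\Psi_s)(\tau_x)=\rho_s\Psi_s(\tau_x)\sum_y\frac{p(x,y)^{1+s}}{p_s(x,y)^s}\ge\rho_s\Psi_s(\tau_x).
$$

Equality requires $p(x,\cdot)=p_s(x,\cdot)$. Pairing with a positive left Perron vector shows that $\rho_p(s)\ge\rho_s$, with equality only if $p=p_s$.

Let $p$ be PAAD, and suppose that $\lambda(p)=\lambda_g>\log m$. The function $-\log\rho_p(s)/(1+s)$ is continuous and tends to $0$ as $s\to0$. The diagonal entry at the complete $m$-ary view gives $\rho_p(s)\ge m^{-s}p_1^{m^g}$. So the upper limit of this function as $s\to\infty$ is at most $\log m$. Its supremum is therefore attained at some $s>0$. At that $s$ we must have $\rho_p(s)=\rho_s$, and hence $p=p_s$.

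Let $a(y)$ be the weight that PAAD gives to $y$. Both $a(y)$ and the numerator in (1) depend only on the first $g$ generations below $y$. Any two such trees can occur as siblings, so these two functions are proportional. Rescale $U_s$ to make them equal. Then $\kappa_g(s)U_s(\tau_y)=\sum_wa(w)$, where $w$ ranges over the children of $y$. Conditionally on the first $g$ generations below $y$, it follows that

$$
\kappa_g(s)=\Big\|\frac{\sum_wa(w)}{a(y)}\Big\|_{-s}.
\tag{22}
$$

Let $\bar\xi_n$ be the average of $n$ independent copies of $\xi$. If these generations form a complete $b$-ary tree, the ratio in (22) equals $(1-t)b+t\,\bar\xi_{b^g}$. Here $t=1$ if PAAD counts descendants at distance exactly $g$, and $t=b^g/(b+\dots+b^g)$ otherwise. Taking $b=M$ and $b=m$ gives

$$
\|\bar\xi_{M^g}\|_{-s}\le\kappa_g(s)\le\|\bar\xi_{m^g}\|_{-s}.
$$

However, $\bar\xi_{M^g}$ is the conditional expectation of $\bar\xi_{m^g}$ given the sum of all $M^g$ variables. The two averages are not almost surely equal. Strict convexity of $t\mapsto t^{-s}$ gives $\|\bar\xi_{M^g}\|_{-s}>\|\bar\xi_{m^g}\|_{-s}$, a contradiction. ∎
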